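# UNIFORM CONVERGENCE OF LOCAL AVERAGES FOR TIME SERIES: A PROOF WITHOUT COUPLING

Claude

*Autonomous unpublished manuscript*

Consider a stationary series $(\mathbf X_t,Y_t)$ in $R^d\times R$. Tran (1993) proved that local averages estimate $E(Y_0|\mathbf X_0=\mathbf x)$ uniformly on a compact set at the rate $(n^{-1}\log n)^{1/(d+2)}$. The theorem requires a Lipschitz regression function and bounds on the design densities near that set, moments of order $v>d+2$, and sufficiently fast polynomial mixing. We give a short, self-contained proof from two elementary lemmas. It yields the almost sure conclusion under a weaker mixing rate than Tran required for convergence in probability.

## 1. Introduction

Suppose that $\mathbf L_t=(\mathbf X_t,Y_t)$, $t\in\mathbb Z$, is a strictly stationary sequence in $R^d\times R$, and write $\theta(\mathbf x)=E(Y_0|\mathbf X_0=\mathbf x)$. Dependence will be measured between one block of observations and a stretch of its past.

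**Definition 1.1.** For integers $m,p\ge1$, let $\alpha(m,p)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over
$$A\in\sigma(\mathbf L_1,\dots,\mathbf L_{mp}),\qquad A'\in\sigma(\mathbf L_{(m+1)p+1},\dots,\mathbf L_{(m+2)p}).$$

Our mixing hypothesis is that, for some $a,b\ge0$ and $M,\rho>0$,
$$\alpha(m,p)\le M(mp+p)^a(mp)^b\,p^{\,b-\rho},\qquad m,p\ge1. \tag{1.1}$$
Tran (1993) assumes (1.1) as part of strong mixing in the locally transitive sense (SMLT). The other part, a mixing bound for the pair $\mathbf L_0,\mathbf L_p$, will not be needed.

We write $a_n\sim b_n$ when $a_n/b_n$ stays between two positive constants, $[x]$ for the integer part of $x$, and $I(\cdot)$ for an indicator. Put $r=1/(d+2)$ and take radii $\delta_n\sim(n^{-1}\log n)^r$. The local average estimator is
$$\hat\theta_n(\mathbf x)=\frac1{\#I_n(\mathbf x)}\sum_{i\in I_n(\mathbf x)}Y_i,\qquad I_n(\mathbf x)=\{1\le i\le n:\|\mathbf X_i-\mathbf x\|\le\delta_n\},$$
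with the value 0 if $I_n(\mathbf x)$ is empty. Fix a bounded Borel set $\mathbf U\subset R^d$ and a compact subset $\mathbf C$ of its interior (see Remark 2.2). The supremum norm on $\mathbf C$ is denoted by $\|\cdot\|_\infty$.

For independent data and Lipschitz $\theta$, the optimal rate in this norm is $(n^{-1}\log n)^r$ [Stone (1982)]. Truong and Stone (1992) attained it for mixing series with bounded responses. Tran (1993, Theorem 2.1) removed the boundedness, using thirteen lemmas and the coupling theorem of Bradley (1983). The simplest later route to uniform rates that we know uses the exponential inequality of Rio and Liebscher, which also rests on coupling [Liebscher (1996); Rio (2017, Theorem 6.1)]. It is followed, for strongly mixing data, by Hansen (2008), Kristensen (2009) and, with a fixed design, Matsuoka and Torrent (2026). For a random design, that route goes on to sum covariances over long lags by a second mixing inequality, bound the bias due to truncation, and treat the numerator and denominator of the estimator separately.

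The present proof needs neither the coupling nor these three further steps, for the following reasons.

1. A product of block exponentials is stopped when it reaches 1. It is then bounded, so the definition of $\alpha(m,p)$ controls its expected increments. This is the only use of mixing.
2. The blocks are so short that Hölder's inequality alone bounds their second moments.
3. We prove only that a certain sum is negative. This bounds the ratio $\hat\theta_n$ and shows that its denominator is nonzero. It also lets us truncate from above only, which can only lower the mean.

Several ingredients are borrowed. The stopping device is that of Ville's (1939) maximal inequality. The resulting Lemma 3.1 is of the same type as Rio's inequality, and its point is the short proof. Covariance bounds for block exponentials appear in Merlevède, Peligrad and Rio (2009). Dedecker and Merlevède (2016) replace coupling by martingale approximation to obtain a different deviation bound. The inner and outer balls and the Hölder estimate come from Truong and Stone (1992) and Tran (1993), and truncation from Mack and Silverman (1982). Locating an estimator by the sign of a sum is familiar from Huber (1964). The use of dyadic sample sizes with a maximal inequality is standard; see, for example, Einmahl and Mason (2005).

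Section 2 states the theorem and checks that it contains both parts of Tran's. Section 3 gives the whole proof.

**Example 1.1.** If $\mathbf L_t$ is strongly mixing with coefficients $O(p^{-\rho})$, then (1.1) holds with $a=b=0$. Under Assumptions 1–4 below, Theorem 2.1 gives $\|\hat\theta_n-\theta\|_\infty=O(\delta_n)$ a.s. whenever
$$\rho>\frac{(3d+2)v+d+2}{v-d-2}.$$
For $d=1$ and $v=4$ this reads $\rho>23$. Tran's conditions in this case are $\rho>39.5$ for the almost sure rate and $\rho>27.5$ for the rate in probability.

## 2. Assumptions and main results

Each assumption below is implied by the one with the same number in Tran (1993). The letters $M_0,\dots,M_3$ denote finite positive constants.

**Assumption 1.** On $\mathbf U$, the function $\theta$ is Lipschitz with constant $M_0$.

**Assumption 2.** The vector $\mathbf X_0$ has a density that lies between $M_1^{-1}$ and $M_1$ on $\mathbf U$.

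**Assumption 3.** For all $i\ne j$, the pair $(\mathbf X_i,\mathbf X_j)$ has a density that is at most $M_2$ on $\mathbf U\times\mathbf U$.

**Assumption 4.** The response $Y_0$ is integrable. For some $v>d+2$, the density $f(\mathbf x,y)$ of $\mathbf L_0$ satisfies $\int|y|^vf(\mathbf x,y)\,dy\le M_3$ for $\mathbf x\in\mathbf U$.

**Theorem 2.1.** *Let* (1.1) *and Assumptions* 1–4 *hold, with*
$$(\rho-b)\Big(r-\frac1v\Big)>a+b+(3d+2)r+\frac1v. \tag{2.1}$$
*Then there is a nonrandom constant $K_0$ such that:*

(i) *almost surely, $\|\hat\theta_n-\theta\|_\infty\le K_0\delta_n$ for all sufficiently large $n$;*

(ii) $P[\|\hat\theta_n-\theta\|_\infty>K_0\delta_n]\to0$ *as $n\to\infty$.*

**Remark 2.1.** Tran obtains (ii) under the condition
$$\rho>\frac{2avd+2bvd+7vd+4av+6bv-2bd+2d^2-4b+3v+7d+6}{2(v-d-2)}.$$
Multiplying by $r-1/v=(v-d-2)/(v(d+2))$ and rearranging turns this into
$$(\rho-b)\Big(r-\frac1v\Big)>a+b+\frac{7d+3}2\,r+\frac{2d+3}{2v}.$$
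His condition for the almost sure rate is the same with $9d+7$ in place of $7d+3$. Since $(7d+3)/2\ge3d+2$ and $(2d+3)/2>1$, each condition implies (2.1). Thus Theorem 2.1 contains both parts of his theorem for all $a,b,d,v$.

**Remark 2.2.** Tran writes only $\mathbf C\subset\mathbf U$, but applies Assumptions 1–3 on balls around points of $\mathbf C$. Placing $\mathbf C$ in the interior makes this explicit. Some such convention is necessary. Take i.i.d. pairs with $X_t$ uniform on $[-1,1]$ and $Y_t$ equal to $I(X_t>1/2)$ plus independent standard normal noise, and let $\mathbf C=\mathbf U=[-1/2,1/2]$. Then $\theta=0$ on $\mathbf U$, while $\hat\theta_n(1/2)\to1/2$ in probability. If instead $\mathbf U$ is a closed cube and $\mathbf X_0\in\mathbf U$ a.s., our proof also covers $\mathbf C=\mathbf U$, on intersecting every ball with $\mathbf U$.

## 3. Preliminaries and proof of the main result

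**Lemma 3.1.** *Let $1\le p\le T$ be integers, and let $\zeta_i=h(\mathbf L_i)$ for a real measurable function $h$. Suppose that*
$$\zeta_i\le1/p\qquad\text{and}\qquad E\exp(\zeta_1+\dots+\zeta_p)\le1. \tag{3.1}$$
*Then, for $u>0$,*
$$P\Big[\max_{n\le T}\sum_{i=1}^n\zeta_i\ge2u+1\Big]\le2e^{-u}+e\sum_{1\le m\le T/p}\alpha(m,p).$$

**Proof.** Let $q=[T/p]$ and $Z_k=\exp(\zeta_{(k-1)p+1}+\dots+\zeta_{kp})$, so that $0<Z_k\le e$ and $EZ_k\le1$. We multiply the odd and the even $Z_k$ separately, stopping each product once it is at least 1. That is, set $W_{-1}=W_0=e^{-u}$ and, for $1\le k\le q$,
$$W_k=W_{k-2}+R_k(Z_k-1),\qquad R_k=W_{k-2}\,I(W_{k-2}<1).$$
Then $W_k>0$, $0\le R_k<1$, and $E(W_k-W_{k-2})\le\operatorname{cov}(R_k,Z_k)$. For $k\le2$ this covariance is zero. For $k\ge3$, $R_k$ is a function of $\mathbf L_1,\dots,\mathbf L_{(k-2)p}$, so Fubini's theorem (Hoeffding's covariance identity) and Definition 1.1 give
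$$\operatorname{cov}(R_k,Z_k)=\int_0^1\!\!\int_0^e\big(P[R_k>y,Z_k>z]-P[R_k>y]P[Z_k>z]\big)\,dz\,dy\le e\,\alpha(k-2,p).$$
Summing over $k$ shows that $E(W_{q-1}+W_q)$, and hence $P[W_{q-1}+W_q\ge1]$, is at most the asserted bound.

If $W_{q-1}+W_q<1$, neither product has reached 1. In that case
$$\exp(-2u+\zeta_1+\dots+\zeta_{kp})=W_{k-1}W_k<1,\qquad0\le k\le q.$$
So the partial sums at multiples of $p$ are less than $2u$, and an incomplete block adds less than 1. $\square$

From now on Assumptions 1–4 are in force. Put $\varepsilon_i=(Y_i-\theta(\mathbf X_i))I(\mathbf X_i\in\mathbf U)$. On $\mathbf U$ we have $|\theta(\mathbf x)|^v\le E(|Y_0|^v|\mathbf X_0=\mathbf x)\le M_1M_3$. Hence, for a constant $c_1$,
$$E(\varepsilon_0|\mathbf X_0)=0,\qquad E\big((1+|\varepsilon_0|)^v\,\big|\,\mathbf X_0\big)\le c_1. \tag{3.2}$$

Let $T$ run through the large powers of 2. All sample sizes $T/2<n\le T$ will be treated together. Set
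$$\delta=(T^{-1}\log T)^r,\qquad B=T^{1/v},\qquad p=[1/(2\delta B)].$$
Then $T\delta^{d+2}=\log T$. Also $p\sim T^{r-1/v}(\log T)^{-r}$, so $1\le p\le T$ for large $T$. Since $T\ge\delta^{-2}$, we have $B\ge\delta^{-2/v}$, and therefore
$$\delta^{d(1-2/v)}\le\delta^{1-2/v}\le\delta B\le1/p. \tag{3.3}$$

Let $\mathbf w$ range over a $\delta^2$-net in $\mathbf C$ with $O(\delta^{-2d})$ points. Let $s$ range over the multiples of $\delta^2$ that lie within $\delta^2$ of some $\delta_n$, $T/2<n\le T$. These satisfy $s\sim\delta$, so there are $O(\delta^{-1})$ of them. Write $\underline S$ and $\overline S$ for the closed balls with center $\mathbf w$ and radii $s-2\delta^2$ and $s+2\delta^2$. This gives $O(\delta^{-2d-1})$ pairs $(\underline S,\overline S)$. By the triangle inequality, for each $\mathbf x\in\mathbf C$ and $T/2<n\le T$, some pair satisfies
$$\underline S\subset\{\mathbf z:\|\mathbf z-\mathbf x\|\le\delta_n\}\subset\overline S. \tag{3.4}$$
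For large $T$ all these balls lie in $\mathbf U$. Assumptions 2 and 3 then give, uniformly over the pairs and over $i\ne j$,
$$\begin{aligned}
P[\mathbf X_0\in\underline S]&\ge c_2\delta^d, &\quad P[\mathbf X_0\in\overline S\setminus\underline S]&=O(\delta^{d+1}),\\
P[\mathbf X_0\in\overline S]&=O(\delta^d), &\quad P[\mathbf X_i\in\overline S,\ \mathbf X_j\in\overline S]&=O(\delta^{2d}),
\end{aligned}\tag{3.5}$$
where $c_2>0$. For a given pair and a constant $K>0$, define
$$\eta_i=\min\big\{B,\ (\varepsilon_i-K\delta)I(\mathbf X_i\in\underline S)+|\varepsilon_i|\,I(\mathbf X_i\in\overline S\setminus\underline S)\big\}.$$
If (3.4) holds and $\max_{i\le T}|\varepsilon_i|\le B$, a term-by-term comparison gives
$$\sum_{i\in I_n(\mathbf x)}(\varepsilon_i-K\delta)\le\sum_{i=1}^n\eta_i. \tag{3.6}$$

**Lemma 3.2.** *The constant $K$ can be chosen so that, for all large $T$ and every pair $(\underline S,\overline S)$, the variables $\zeta_i=\delta\eta_i+10\delta^{d+2}$ satisfy* (3.1).

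**Proof.** The constants below, including those in the $O$-terms, do not depend on $K$, $T$ or the pair. Dropping the minimum with $B$ and using (3.2) and (3.5), we get
$$E\eta_i\le(c_3-c_2K)\delta^{d+1}.$$
Once $K\delta\le1$, we have $|\eta_i|\le(1+|\varepsilon_i|)I(\mathbf X_i\in\overline S)$, so $E\eta_i^2$ and $E|\eta_i|^v$ are $O(\delta^d)$. For $i\ne j$, Hölder's inequality, (3.5) and (3.3) give
$$E|\eta_i\eta_j|\le(E|\eta_0|^v)^{2/v}\,P[\mathbf X_i\in\overline S,\ \mathbf X_j\in\overline S]^{1-2/v}=O\big(\delta^d\,\delta^{d(1-2/v)}\big)=O(\delta^d/p).$$
Thus $V=\delta(\eta_1+\dots+\eta_p)$ satisfies $EV^2\le c_4\,p\delta^{d+2}$. Moreover $V\le p\delta B\le1$, and $e^y\le1+y+y^2$ for all $y\le1$. Taking $K=(c_3+c_4+10)/c_2$, we obtain
$$Ee^V\le1+(c_3+c_4-c_2K)\,p\delta^{d+2}\le\exp(-10p\delta^{d+2}).$$
This is the second condition in (3.1). The first holds because $\zeta_i\le2\delta B\le1/p$ for large $T$. $\square$

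**Proof of Theorem 2.1.** Take $K$ and $\zeta_i$ from Lemma 3.2. Let $\Delta_T$ be the event that $\sum_{i=1}^n\zeta_i\ge4\log T+1$ for some $n\le T$ and some pair $(\underline S,\overline S)$. By Lemma 3.1 with $u=2\log T$, and by (1.1),
$$P[\Delta_T]=O\Big(\delta^{-2d-1}\big(T^{-2}+T^{1+a+b}p^{\,b-\rho-1}\big)\Big).$$
The first term is $O(T^{-3r})$. Up to a power of $\log T$, the second is $T$ raised to the power
$$(2d+1)r+1+a+b-(\rho-b+1)\Big(r-\frac1v\Big)=a+b+(3d+2)r+\frac1v-(\rho-b)\Big(r-\frac1v\Big),$$
which is negative by (2.1). Hence $P[\Delta_T]$ is summable over the powers of 2. Also, $\sum_iP[|\varepsilon_i|>i^{1/v}]\le E|\varepsilon_0|^v<\infty$. By the Borel–Cantelli lemma, almost surely for all large $T$, the event $\Delta_T$ fails and $\max_{i\le T}|\varepsilon_i|\le T^{1/v}=B$.

Fix such a $T$. Given $T/2<n\le T$ and $\mathbf x\in\mathbf C$, choose a pair satisfying (3.4). By (3.6) and $T\delta^{d+2}=\log T$,
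$$\delta\sum_{i\in I_n(\mathbf x)}(\varepsilon_i-K\delta)\le\sum_{i=1}^n\zeta_i-10n\delta^{d+2}<4\log T+1-5\log T<0.$$
So $I_n(\mathbf x)$ is nonempty, and the average of the $\varepsilon_i$ over it is less than $K\delta$. For $i\in I_n(\mathbf x)$, Assumption 1 gives $Y_i-\theta(\mathbf x)\le\varepsilon_i+M_0\delta_n$. Since $\delta\sim\delta_n$, there is a nonrandom $K_0$ such that
$$\hat\theta_n(\mathbf x)-\theta(\mathbf x)\le K\delta+M_0\delta_n\le K_0\delta_n\qquad\text{for all }\mathbf x\in\mathbf C.$$
The series $(\mathbf X_t,-Y_t)$ satisfies the same hypotheses with the same constants, which gives the matching lower bound. This proves (i), and (ii) follows from (i). $\square$
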